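# How Fast Can the Error Shrink? Optimal Gradient Tracking and the Price of Smoothness Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The double momentum estimator of Dahan and Levy follows the gradient along a slowly moving sequence of queries. Its square error at round $t$ is $O((\sigma^2+\sigma_L^2D^2)/t)$, where $\sigma^2$ is the variance, $\sigma_L^2$ is the smoothness variance, and $D$ is the diameter. We ask what the best possible error is, and determine it up to absolute constants in every norm. With $M=1+\sigma_LD/\sigma$, the optimal error equals that of averaging $\lceil t/M\rceil$ gradients at a fixed point. It is attained by arranging the corrections on a binary tree. The double momentum estimator does not attain it: over monotone vectors, its error need not shrink at all. As a consequence, we obtain a first order method whose statistical error, for bounded $M$, matches that of linear losses in every geometry. Finally, we show that the factor $M$ is a real cost of convex optimization. Over monotone vectors, accuracy $\varepsilon$ can require $\tilde\Omega(\sigma\sigma_L/\varepsilon^2)$ oracle calls, even with smooth samples, bounded noise, and unrestricted reuse of samples.

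## 1 Introduction

In Stochastic Convex Optimization (SCO), averaging many gradients at one point is an easy way to reduce noise. An optimization method keeps moving, however, and its old gradients become stale. Dahan and Levy (2025) showed how to keep the benefit of averaging when the objective is an Expectation Over Smooth losses (SCO-EOS). Their $\mu^2$ estimator slows the queries down by Anytime averaging and applies a STORM correction after each move. In the Euclidean norm, and for any update rule, its error satisfies

$$
\mathbf E\|\epsilon_t\|^2\le (2\sigma^2+32\sigma_L^2D^2)/t. \tag{1}
$$

**Focusing on the Shrinking Error.** We ask: *how small can this error be made with a constant number of oracle calls per round, on average?*

Two features of Eq. (1) make the answer unclear. First, its proof uses the orthogonality of martingale increments, which is special to Hilbert space. Plain averages converge at rate $1/\sqrt t$ in geometries where martingale averages do not. Second, the smoothness variance $\sigma_L$ is absent from the optimal Euclidean rate for SCO (Lan, 2012), so it might be only a by-product of the method.

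**Contributions.** Let $M=1+\sigma_LD/\sigma$. Let $\rho(n)$ be the worst case error of an average of $n$ independent unit variance vectors, as defined in Sec. 3.3.

- **The optimal error.** In every norm, the minimax tracking error is $\Theta(\sigma\rho(\lceil t/M\rceil))$ (Theorems 4.1 and 4.2). In the Euclidean case the optimal square error is $\sigma^2\min\{1,M/t\}$, whereas Eq. (1) is of order $\sigma^2M^2/t$. A variant with no parameters achieves $\sigma^2M\log^2(2M)/t$.

- **A limit of recursive momentum.** Over monotone vectors with $\sigma=\sigma_L=1$, the optimal error is $\Theta(t^{-1/2})$. Here the error of $\mu^2$ can be $\Omega(1)$, and no fixed sequence of momentum weights beats $t^{-1/3}$ (Theorem 4.3).

- **Optimization in every norm.** With $O(T)$ oracle calls we obtain excess loss $O(LD^2/T+\sigma\rho(\lceil T/M\rceil))$. Linear losses already force $\Omega(\sigma\rho(T))$ (Theorem 5.1).

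- **Smoothness variance has a price.** Over monotone vectors, our method uses $O(L/\varepsilon+(\sigma^2+\sigma\sigma_L)/\varepsilon^2)$ calls. Up to logarithms, no algorithm avoids the term $\sigma\sigma_L/\varepsilon^2$ (Theorem 5.2).

**Related Work:** Recursive gradient corrections appear in SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019). They were combined with Frank–Wolfe by Yurtsever et al. (2019) and Zhang et al. (2020), and extended to $\ell_p$ norms by Bassily et al. (2021). These analyses rely on martingale inequalities. The guarantees of mirror descent are also tied to the behavior of martingales in the dual norm (Pisier, 1975; Srebro et al., 2011). Frank–Wolfe with a fresh batch at each step (Hazan and Luo, 2016) needs only independent averages, but costs $O(\varepsilon^{-3})$ calls.

The closest algorithm to ours is that of Asi et al. (2021), who introduced binary tree variance reduction for private optimization in $\ell_1$ geometry. The tree is their idea; nested corrections also appear in Zhou et al. (2018). We change the batch sizes and cut the tree at a suitable depth, which makes it optimal in every norm with no logarithmic loss.

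The product of noise and smoothness is familiar from Euclidean *non-convex* optimization, where tuned recursive estimators attain it (Fang et al., 2018) and Arjevani et al. (2023) prove it necessary. Their lower bound hides information in rare, large gradients. We need a convex objective and samples that are smooth with probability one, so we hide information among decoys instead. Our construction also draws on smoothed maxima of affine functions (Guzmán and Nemirovski, 2015) and on noisy binary search (Karp and Kleinberg, 2007; Foster et al., 2019).

Monotone vectors are mixtures of thresholds, the classical example separating statistical from online learning (Littlestone, 1988; Rakhlin et al., 2015). Bullins et al. (2026) relate such sequential complexities to non-smooth optimization with exact gradients.

## 2 Setting

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Let $\mathcal K$ be a compact convex set of diameter $D>0$. An *instance* is a convex objective $f(x)=\mathbf E_z f(x;z)$. As in Dahan and Levy (2025), the individual losses need not be convex.

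**Assumptions.** We use their three assumptions, in the given norm. For all $x,y\in\mathcal K$:

**Bounded variance:** for some $\sigma>0$,
$$\mathbf E\|\nabla f(x;z)-\nabla f(x)\|_*^2\le\sigma^2. \tag{2}$$

**Smooth samples:** for every $z$,
$$\|\nabla f(x;z)-\nabla f(y;z)\|_*\le L\|x-y\|. \tag{3}$$

**Bounded smoothness variance:**
$$\mathbf E\|(\nabla f(x;z)-\nabla f(x))-(\nabla f(y;z)-\nabla f(y))\|_*^2\le\sigma_L^2\|x-y\|^2. \tag{4}$$

Our lower bounds are stated for $\sigma_L\le L$.

**Oracle.** A call specifies a point $x\in\mathcal K$ and either a fresh sample $z$ or any earlier one. It returns $f(x;z)$ and $\nabla f(x;z)$. Our algorithms use only gradients, at no more than two points per sample. Our lower bounds apply to all randomized algorithms.

**Measuring errors.** Gradient errors are measured in an arbitrary seminorm $|\cdot|$, and we write $\operatorname{rms}(Y)=(\mathbf E|Y|^2)^{1/2}$. Eq. (1) uses the Euclidean norm. For optimization the relevant choice is the width

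$$|g|_{\mathcal K}=\max_{x,y\in\mathcal K}\langle g,x-y\rangle .$$

**Notation:** Throughout,

$$M=1+\sigma_LD/\sigma,\qquad n_t=\lceil t/M\rceil .$$

The letters $c,C$ denote positive absolute constants, and $x^{(i)}$ is a coordinate of $x$. The norm of a Hessian is its norm as a bilinear form. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

For independent uniform signs $s_i$, we use the Khintchine–Kahane inequality (Latała and Oleszkiewicz, 1994):

$$\operatorname{rms}\Big(\sum_i s_ig_i\Big)\le\sqrt2\,\mathbf E\Big|\sum_i s_ig_i\Big|. \tag{5}$$

## 3 Averaging Mechanisms

### 3.1 Mechanism I: Slow Queries

Anytime averaging (Cutkosky, 2019) queries the weighted averages $x_t=\sum_{i\le t}\alpha_iw_i/\alpha_{1:t}$ of iterates $w_i\in\mathcal K$, where $\alpha_{1:t}=\sum_{i\le t}\alpha_i$. For $\alpha_t=t+1$ this gives

$$\|x_t-x_{t-1}\|\le 2D/t. \tag{6}$$

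We call any sequence in $\mathcal K$ that satisfies Eq. (6) a *slow path*. The point $x_t$ may depend on everything observed before round $t$. At round $t$ an estimator outputs $d_t$, and its error is $\epsilon_t=d_t-\nabla f(x_t)$.

### 3.2 Mechanism II: Corrected Momentum

Given weights $\beta_t\in[0,1]$, STORM sets $d_1=\nabla f(x_1;z_1)$ and

$$d_t=\nabla f(x_t;z_t)+(1-\beta_t)\big(d_{t-1}-\nabla f(x_{t-1};z_t)\big). \tag{7}$$

The $\mu^2$ estimator is Eq. (7) along the Anytime path, with $\beta_t=1/(t+1)$.

### 3.3 The Benchmark: Averaging at a Fixed Point

Define the type 2 constant with $n$ vectors, and the corresponding rate, by

$$
\tau(n)=\max\Big\{\operatorname{rms}\Big(\sum_{i=1}^n s_ig_i\Big):\ \sum_{i=1}^n\|g_i\|_*^2\le1\Big\},
\qquad \rho(n)=\frac{\tau(n)}{\sqrt n}.
$$

The function $\tau$ is non-decreasing, and the triangle inequality gives $\tau(2n)\le\sqrt2\,\tau(n)$. In the Euclidean case $\tau\equiv1$. The next lemma collects standard facts, which we prove in App. A.

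**Lemma 3.1.**

(a) If $\xi_1,\dots,\xi_n$ are i.i.d. and centered, with $\mathbf E\|\xi_i\|_*^2\le v^2$, then $\operatorname{rms}(\frac1n\sum_i\xi_i)\le2v\rho(n)$.

(b) There are vectors $e_1,\dots,e_n$ with $\|e_i\|_*\le1$ and $\operatorname{rms}(\sum_i s_ie_i)\ge\sqrt n\,\tau(n)/3$.

(c) Let
$$\mathcal K_{\rm mon}=\{x\in\mathbb R^d:\ 0\le x^{(1)}\le\dots\le x^{(d)}\le1\},$$
with the $\ell_\infty$ norm and the width seminorm. Then $D=1$ and $1\le\tau(n)\le C$ for all $n$ and $d$.

The set $\mathcal K_{\rm mon}$ is the domain of isotonic regression. We always equip it with this norm and seminorm.

## 4 Our Approach: Dyadic Corrections

In Eq. (7), an estimate depends on a chain of $t$ corrections. An adaptive path can align their errors. We use at most one correction per time scale, so that the errors are summable even when they are aligned.

For a round $t$, let $k=\lfloor\log_2t\rfloor$ be its *epoch*. Write the largest power of two dividing $t$ as $2^{k-j}$, and call $j$ the *depth* of $t$. When $j\ge1$, the *parent* of $t$ is $\pi(t)=t-2^{k-j}$. The parent lies in the same epoch and has smaller depth.

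> **Algorithm 1: Dyadic Corrections**
>
> **Input:** $J=\lceil\log_2M\rceil$.
>
> **For** $t=1,2,\dots$, receive $x_t$, and let $k,j$ be the epoch and depth of $t$.
>
> **Restart (if $j\le J$):** draw $b=\lceil2^{k-J}\rceil$ fresh samples and set
> $$d_t=\frac1b\sum_{i=1}^b\nabla f(x_t;z_i).$$
>
> **Correct (if $j>J$):** draw $b=\lceil2^{k-J}\,2^{-3(j-J)/2}\rceil$ fresh samples and set
> $$d_t=d_{\pi(t)}+\frac1b\sum_{i=1}^b\big(\nabla f(x_t;z_i)-\nabla f(x_{\pi(t)};z_i)\big).$$

Only the current round and its ancestors need to be stored, which is $O(\log t)$ vectors. Unlike $\mu^2$, the algorithm has constant cost per round on average rather than in every round.

**Theorem 4.1 (Upper bound).** Assume Eqs. (2) and (4). On every slow path, Alg. 1 makes at most $11t$ oracle calls in its first $t$ rounds, and

$$\operatorname{rms}(\epsilon_t)\le47\,\sigma\rho(\lceil t/M\rceil).$$

No estimator does better, in any geometry, even if it knows the path in advance.

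**Theorem 4.2 (Lower bound).** Fix $\mathcal K$, the norm, the seminorm, parameters $\sigma>0$ and $0\le\sigma_L\le L$, and integers $B,T\ge1$. There is a deterministic slow path $x_1,\dots,x_{2T}$ with the following property. For every estimator that makes at most $BT$ calls in total, some instance satisfying Eqs. (2)–(4) has

$$\frac1T\sum_{t=T+1}^{2T}\mathbf E|\epsilon_t|^2\ \ge\ \frac cB\,\sigma^2\rho(\lceil T/M\rceil)^2 .$$

The proof is in App. B. Since $\rho(n_t)\le\sqrt2\rho(n_T)$ for $T<t\le2T$, the two theorems match with $B=22$. They also explain the role of $M$. The noise can decorrelate over a distance $\sigma/\sigma_L$, so a path of length $D$ meets about $M$ unrelated estimation problems.

### 4.1 Extension: No Knowledge of the Noise

An attractive property of $\mu^2$ is that it needs neither $\sigma$ nor $\sigma_L$. We can retain this property. Run Alg. 1 with $J=0$ and with batch size $\lceil2^{k-j}/(j+1)^2\rceil$ at depth $j$. As shown in Sec. 4.3, the cost is still at most $11t$, and

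$$\mathbf E|\epsilon_t|^2\le C\,\tau(t)^2\,\frac{\sigma^2M\log^2(2M)}{t}. \tag{8}$$

In the Euclidean case this improves the factor $M^2$ in Eq. (1) to $M\log^2(2M)$.

### 4.2 Recursive Momentum Does Not Suffice

**Theorem 4.3.** Let $\mathcal K=\mathcal K_{\rm mon}$ with $d=2^T$, and let $\sigma=\sigma_L=L=1$. For every fixed sequence $\beta_t\in[0,1]$, there are an instance and an update rule such that Eq. (7), along the Anytime path with $\alpha_t=t+1$, has

$$\operatorname{rms}(\epsilon_T)\ge cT^{-1/3}.$$

For the $\mu^2$ weights $\beta_t=1/(t+1)$, they can be chosen so that $\operatorname{rms}(\epsilon_T)\ge c$.

The proof is in App. C. On the same problems, Alg. 1 has error $O(T^{-1/2})$. Like Eq. (1), the theorem concerns guarantees that hold for every update rule. It makes no claim about one particular optimizer.

### 4.3 Proof of Thm. 4.1 and Eq. (8)

**Part 1: Cost.** Epoch $k$ has one round of depth $0$, and $2^{j-1}$ rounds of each depth $1\le j\le k$. Its $2^{\min(J,k)}$ restarts use $2^k$ calls in total. Its corrections use at most

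$$\sum_{j=J+1}^k2^j\big(2^{k-J-3(j-J)/2}+1\big)\le2^k\Big(\sum_{i\ge1}2^{-i/2}+2\Big)\le4.5\cdot2^k$$

calls. Summing over the epochs with $2^k\le t$ gives at most $11t$.

**Part 2: Error.** Follow parents from $t$ until a restart is reached. Then $\epsilon_t$ is the sum of the errors of the batch averages along this chain. The chain contains one restart and at most one correction of each depth $J+i$, for $i\ge1$. Conditioned on the past, each batch error is an average of centered i.i.d. vectors.

Since $M\le2^J<2M$ and $t/2<2^k\le t$, the restart batch has size between $n_t/4$ and $n_t$. By Lemma 3.1(a) and the monotonicity of $\tau$, its error has rms at most $4\sigma\rho(n_t)$.

By Eq. (6), a correction of depth $j=J+i$ joins two points at distance at most $2D2^{-j}$. By Eq. (4), Lemma 3.1(a) applies to it with

$$v=2\sigma_LD2^{-j}\le2\sigma2^{-i}.$$

Its batch size is between $2^{-3i/2}n_t/4$ and $n_t$. Its error therefore has rms at most $8\sigma\rho(n_t)2^{-i/4}$. The triangle inequality gives

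$$\operatorname{rms}(\epsilon_t)\le\sigma\rho(n_t)\Big(4+8\sum_{i\ge1}2^{-i/4}\Big)\le47\sigma\rho(n_t).$$

**Part 3: The variant of Sec. 4.1.** Epoch $k$ now costs at most $2^k(3+\sum_{j\ge1}(j+1)^{-2})\le4\cdot2^k$. At depth $j$, Eqs. (2) and (4) allow $v=2\sigma\min\{1,M2^{-j}\}$. The same argument gives

$$
\operatorname{rms}(\epsilon_t)\le\frac{4\sigma\tau(t)}{2^{k/2}}\sum_{j\ge0}(j+1)2^{j/2}\min\{1,M2^{-j}\}
\le C\sigma\tau(t)\sqrt{\frac Mt}\,\log(2M).\qquad\blacksquare
$$

## 5 From Tracking to Optimization

In this section $|\cdot|$ is the width seminorm. Starting from any $x_1\in\mathcal K$, we feed Alg. 1 into the Frank–Wolfe update:

$$w_{t+1}\in\operatorname*{arg\,min}_{w\in\mathcal K}\langle d_t,w\rangle,\qquad x_{t+1}=x_t+\frac2{t+1}(w_{t+1}-x_t). \tag{9}$$

This produces a slow path. It needs no learning rate and no regularizer.

**Theorem 5.1 (Every geometry).** After $T$ rounds, and at most $11T$ calls, Eq. (9) ensures

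$$\mathbf Ef(x_{T+1})-\min_{\mathcal K}f\le\frac{2LD^2}{T}+C\sigma\rho(\lceil T/M\rceil).$$

Conversely, every algorithm that makes $T$ calls has expected excess loss at least $c\sigma\rho(T)$ on some instance with linear losses.

The proof is in App. D. Since $\tau(1)=D$, we have $\rho(T)\ge D/\sqrt T$. Hence, for bounded $M$ and $T\ge(LD/\sigma)^2$, the minimax excess loss of SCO-EOS is $\Theta(\sigma\rho(T))$ in every geometry.

Over $\mathcal K_{\rm mon}$, the theorem gives accuracy $\varepsilon$ within

$$O\Big(1+\frac L\varepsilon+\frac{\sigma^2+\sigma\sigma_L}{\varepsilon^2}\Big) \tag{10}$$

calls, in any dimension. An optimizer is not obliged to track gradients, and in Euclidean space it can avoid the term $\sigma\sigma_L$. Over monotone vectors it cannot.

**Theorem 5.2 (The price of smoothness variance).** There is an absolute constant $C$ with the following property. Let $0<\varepsilon<\sigma\le\sigma_L\le L$, put $k=\lceil\log_2(\sigma\sigma_L/\varepsilon^2)\rceil$, and suppose that

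$$Ck^3\varepsilon\le\sigma\le\frac{\sigma_L}{Ck^2}.$$

Then for some $d\le2^{\sigma_L/\sigma}$, every algorithm with expected excess loss at most $\varepsilon$ on all instances over $\mathcal K_{\rm mon}$ needs at least

$$\frac{\sigma\sigma_L}{Ck^8\varepsilon^2}$$

calls. This remains true if the bounds in Eqs. (2) and (4) must hold for every sample.

For example, take $L=1$ and $\sigma=\sqrt\varepsilon$. When $\sigma_L=0$, Eq. (10) is $O(\varepsilon^{-1})$. When $\sigma_L=1$, the dimension-free complexity is $\tilde\Theta(\varepsilon^{-3/2})$.

The proof, in App. E, hides the minimizer at a leaf of a binary tree. Each node carries a coin, and only the coins on the path to that leaf are biased. The path must be learned in about $\sigma_L/\sigma$ consecutive blocks, at a cost of about $\sigma^2/\varepsilon^2$ calls each. The main difficulty is to keep the samples smooth, although there are exponentially many decoy nodes. We arrange that only $O(k^2)$ of them affect the loss at any one point.

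## 6 Conclusion

Along a slow path, $t$ oracle calls are worth $\lceil t/M\rceil$ calls at a fixed point, up to constants and in every norm. This yields a first order method for SCO-EOS that depends on the geometry only through independent averages. It also identifies the smoothness variance as a parameter that can change the complexity of convex optimization.

We have not closed the logarithmic gap in Theorem 5.2. Its individual losses are also non-convex, so it leaves open the case in which every loss is convex.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. *COLT*, 2021.
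- B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- T. Dahan, K. Y. Levy. Do stochastic, feel noiseless: stable stochastic optimization via a double momentum mechanism. *ICLR*, 2025. arXiv:2304.04172.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
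- E. Hazan, H. Luo. Variance-reduced and projection-free stochastic optimization. *ICML*, 2016.
- R. Karp, R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Programming*, 2012.
- R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
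- A. Yurtsever, S. Sra, V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.
- M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank–Wolfe. *AISTATS*, 2020.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Proof of Lemma 3.1

**(a)** Symmetrization gives $\operatorname{rms}(\sum_i\xi_i)\le2\operatorname{rms}(\sum_i s_i\xi_i)$. Condition on the $\xi_i$ and apply the definition of $\tau(n)$.

**(b)** Let $g_1,\dots,g_n$ attain $\tau(n)$. Replace each non-zero $g_i$ by $m_i=\lceil n\|g_i\|_*^2\rceil$ copies of $g_i/\sqrt{m_i}$. This gives at most $2n$ vectors, each of norm at most $1/\sqrt n$.

Their signed sum is $\sum_i\gamma_ig_i$, where the $\gamma_i$ are independent and symmetric. By Eq. (5), $\mathbf E|\gamma_i|\ge1/\sqrt2$. Jensen's inequality and the contraction principle show that this sum has rms at least $\tau(n)/\sqrt2$.

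Pad with zeros and split the vectors into two groups of $n$. One group has a signed sum with rms at least $\tau(n)/3$. Multiply its vectors by $\sqrt n$.

**(c)** We have $\tau(n)\ge\tau(1)=D=1$. The vertices of $\mathcal K_{\rm mon}$ are the vectors $y_a$ with $y_a^{(l)}=\mathbf 1\{l\ge a\}$, for $1\le a\le d+1$. Given $\sum_i\|g_i\|_1^2\le1$, put

$$X_a=\sum_is_i\langle g_i,y_a\rangle,\qquad Q_a=\sum_i\|g_i\|_1\sum_{l<a}|g_i^{(l)}|\in[0,1].$$

The increment $X_a-X_b$ is sub-Gaussian with variance proxy $\sum_i\langle g_i,y_a-y_b\rangle^2\le|Q_a-Q_b|$. The index set is thus covered by at most $1+r^{-2}$ balls of radius $r$. Dudley's entropy bound gives

$$\mathbf E\max_{a,b}(X_a-X_b)\le C\int_0^1\sqrt{\log(1+r^{-2})}\,dr\le C.$$

The maximum equals $|\sum_i s_ig_i|_{\mathcal K}$, so Eq. (5) completes the proof. ∎

## B Proof of Thm. 4.2

Let $n=1728Bn_T$, and take $e_1,\dots,e_n$ from Lemma 3.1(b).

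**Part 1: The path.** Choose $a,b\in\mathcal K$ and $e_0$ with $\|e_0\|_*=1$ and $\langle e_0,b-a\rangle=\|b-a\|=D$. Set $x_t=a$ for $t\le T$, and $x_{T+i}=a+(i/T)(b-a)$ for $1\le i\le T$. This is a slow path.

**Part 2: The instances.** Let $\Psi(u,v)=v\chi(u)\chi(v)$. Let $C_0\ge1$ bound the sum of the absolute values of the entries of $\nabla\Psi$, and also of $\nabla^2\Psi$. Put

$$\kappa=\frac\sigma{2C_0},\qquad h=\Big\lceil\frac{2\sigma T}{\sigma_LD}\Big\rceil,$$

with $h=\infty$ if $\sigma_L=0$. An instance is indexed by signs $s_{ji}$, for cells $j\le m$ and indices $i\le n$. A sample is a uniform index $I\in\{1,\dots,n\}$.

*Case 1: $4h\le T$.* Let $m=\lfloor T/(4h)\rfloor$, $r=hD/T$ and $p_j=x_{T+4hj}$. Define

$$H_{ji}(x)=r\,\Psi\Big(\frac{\langle e_0,x-p_j\rangle}r,\frac{\langle e_i,x-p_j\rangle}r\Big),$$

$$f(x;I)=\kappa\sum_{j=1}^ms_{jI}H_{jI}(x)+\frac\sigma{4r}\Big(\langle e_0,x\rangle^2+\frac1n\sum_{i=1}^n\langle e_i,x\rangle^2\Big).$$

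The slabs $|\langle e_0,x-p_j\rangle|<2r$ are disjoint. Hence the first sum has gradient norm at most $\sigma/2$ and Hessian norm at most $\sigma/(2r)$. The quadratic term has Hessian norm at most $\sigma/r$. Since $r\ge2\sigma/\sigma_L$, Eqs. (2)–(4) hold. Moreover,

$$\kappa\,\nabla^2H_{ji}(x)[v,v]\ge-\frac\sigma{2r}\big(\langle e_0,v\rangle^2+\langle e_i,v\rangle^2\big).$$

Averaging over $i$ shows that the quadratic term makes $f$ convex. Assign to cell $j$ the $h$ rounds that end at $T+4hj$. In these rounds $\nabla H_{ji}(x_t)=e_i$.

*Case 2: $4h>T$.* Let $m=1$ and $f(x;I)=\kappa s_{1I}\langle e_I,x\rangle$. Assign all rounds in $(T,2T]$ to the single cell.

In both cases, each cell has at least $T/(8m)$ rounds. In the rounds of cell $j$,

$$\nabla f(x_t)=\frac\kappa n\sum_{i=1}^ns_{ji}e_i+(\text{a vector independent of the signs}). \tag{11}$$

We also have $T/m\le24n_T$. Indeed, if $\sigma_LD/\sigma\ge8$, then $h\le3n_T$ and $T/m\le8h$. Otherwise $M<9$, so $T\le9n_T$.

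**Part 3: Unseen signs.** Draw all signs independently and uniformly. The answer to a call depends on at most one of them. Reveal this sign and the index $I$ to the estimator, and condition on all that it sees. The unrevealed signs remain independent and uniform.

In at least half of the cells, the set $S$ of revealed indices has size at most $2BT/m\le n/36$. For such a cell, with $S$ held fixed,

$$\operatorname{rms}\Big(\sum_{i\notin S}s_{ji}e_i\Big)\ge\frac{\sqrt n\,\tau(n)}3-\sqrt{\frac n{36}}\,\tau(n)=\frac{\sqrt n\,\tau(n)}6 .$$

For a symmetric random vector $Y$ and a fixed vector $u$, convexity gives $\mathbf E|Y-u|^2\ge\mathbf E|Y|^2$. By Eq. (11), each round of such a cell has conditional square error at least $\kappa^2\rho(n)^2/36$. There are at least $T/16$ such rounds.

Finally, $\rho(n)^2\ge\rho(n_T)^2/(1728B)$, because $\tau$ is non-decreasing. The claimed bound holds on average over the signs, and hence for some choice of them. ∎

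## C Proof of Thm. 4.3

Let $c_0=0$ and $c_t=\prod_{i=t+1}^T(1-\beta_i)$ for $1\le t\le T$. Let $W=\sum_tc_t$. Unrolling Eq. (7) gives

$$d_T=\sum_{t=1}^T\big(c_t\nabla f(x_t;z_t)-c_{t-1}\nabla f(x_{t-1};z_t)\big). \tag{12}$$

We use two instances. In both, $z$ is a uniform sign and $f\equiv0$, so $\epsilon_T=d_T$.

**Part 1: Short memory.** Take $f(x;z)=zx^{(1)}$. Then $\mathbf E|d_T|^2=\sum_t(c_t-c_{t-1})^2$. The sequence $c_t$ rises monotonically from $0$ to $1$. At most $2W$ indices have $c_t\ge1/2$, and their increments sum to at least $1/2$. By Cauchy–Schwarz,

$$\operatorname{rms}(\epsilon_T)\ge(8W)^{-1/2}. \tag{13}$$

**Part 2: Long memory.** Arrange $1,\dots,d-1$ as a complete binary search tree with levels $1,\dots,T$. Put $r_t=\alpha_t/(4\alpha_{1:t})$, so that $1/(4t)\le r_t\le1/4$. For a node $v$ at level $t$, write $r(v)=r_t$.

Fix a smooth function $\psi$ with compact support in $(0,\infty)^2$. Choose it so that its gradient and Hessian have norm at most $1$ with respect to $\ell_\infty$, and $\nabla\psi(1,1)=(0,\gamma)$ for an absolute constant $\gamma>0$. Take $f(x;z)=zh(x)$, where

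$$h(x)=\sum_{v=1}^{d-1}r(v)^2\,\psi\Big(\frac{1/2-x^{(v)}}{r(v)},\frac{x^{(v+1)}-1/2}{r(v)}\Big).$$

A monotone vector satisfies $x^{(v)}<1/2<x^{(v+1)}$ for at most one $v$. Hence Eqs. (2)–(4) hold with $\sigma=\sigma_L=L=1$.

The update rule performs a binary search. Let $v_1$ be the root. Let $v_{t+1}$ be the left child of $v_t$ if $z_t=1$, and its right child otherwise. Let $S_v$ be the vector equal to $-1$ on coordinates $1,\dots,v$ and to $+1$ on the rest. With $z_0=0$, set

$$w_t=\frac12\mathbf 1+\frac14\Big(S_{v_t}+\frac{\alpha_{t-1}}{\alpha_t}z_{t-1}\mathbf 1\Big)\in\mathcal K_{\rm mon}.$$

For $i<t$, the vector $S_{v_i}$ equals $-z_i$ on the coordinates $v_t$ and $v_t+1$. On these coordinates it cancels against the shift in $w_{i+1}$. Therefore

$$x_t^{(v_t)}=\tfrac12-r_t,\qquad x_t^{(v_t+1)}=\tfrac12+r_t .$$

So $\nabla h(x_t)$ equals $\gamma r_t$ in coordinate $v_t+1$, and is zero elsewhere. In particular, the update rule can read $z_t$ from the observed gradient.

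Set $z_{T+1}=0$. Eq. (12) becomes $d_T=\sum_tc_t(z_t-z_{t+1})\nabla h(x_t)$. Every node $v_t$ with $z_t=1$ lies to the right of every node $v_t$ with $z_t=-1$. Thus some $y\in\mathcal K_{\rm mon}$ has $y^{(v_t+1)}=(1+z_t)/2$ for all $t\le T$. It follows that

$$\mathbf E|d_T|\ge\mathbf E\langle d_T,y-\tfrac12\mathbf 1\rangle=\frac\gamma2\sum_tc_tr_t\ge\frac{\gamma W}{8T}. \tag{14}$$

**Part 3: Combining the bounds.** The larger of Eqs. (13) and (14) is at least $cT^{-1/3}$. For the $\mu^2$ weights, $c_t=(t+1)/(T+1)$ and $W\ge T/2$. Eq. (14) then gives the lower bound $\gamma/16$. ∎

## D Proof of Thm. 5.1

**Part 1: Upper bound.** Let $w^*$ minimize $f$ over $\mathcal K$, and let $\Delta_t=f(x_t)-f(w^*)$. The choice of $w_{t+1}$ gives $\langle\nabla f(x_t),w_{t+1}-w^*\rangle\le|\epsilon_t|$. Smoothness and convexity then give

$$\Delta_{t+1}\le\frac{t-1}{t+1}\Delta_t+\frac{2|\epsilon_t|}{t+1}+\frac{2LD^2}{(t+1)^2}.$$

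Multiplying by $t(t+1)$ and summing,

$$T(T+1)\Delta_{T+1}\le2LD^2T+2\sum_{t=1}^Tt|\epsilon_t|.$$

Since $n_T\le(2T/t)n_t$, we have $\rho(n_t)\le\sqrt{2T/t}\,\rho(n_T)$. Take expectations and apply Theorem 4.1.

**Part 2: Lower bound.** Let $n=100T$, and take $e_1,\dots,e_n$ from Lemma 3.1(b). Draw uniform signs $s_i$, and let $f(x;I)=\frac\sigma2s_I\langle e_I,x\rangle$ with $I$ uniform. Let $S$ be the set of indices of the first $T$ samples. It is independent of the signs.

Given $S$, the output $\hat x$ is independent of the signs outside $S$. Also, every symmetric $Y$ satisfies $\mathbf E\min_{x\in\mathcal K}\langle Y,x\rangle=-\frac12\mathbf E|Y|$. Using Eq. (5),

$$
\mathbf E\big[f(\hat x)-\min_{\mathcal K}f\big]
\ge\frac\sigma{4n}\Big(\mathbf E\Big|\sum_{i\le n}s_ie_i\Big|-\mathbf E\Big|\sum_{i\in S}s_ie_i\Big|\Big)
\ge\frac{\sigma\tau(n)}{4n}\Big(\frac{\sqrt n}{3\sqrt2}-\sqrt T\Big)\ge\frac{\sigma\rho(T)}{400}.\qquad\blacksquare
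$$

## E Proof of Thm. 5.2

### E.1 A Smooth Maximum that Ignores Later Arguments

Let $\phi(r)=0$ for $r\le0$, and $\phi(r)=r-2+(2+r)e^{-r}$ for $r>0$. For $r>0$ we have $\phi'(r)=1-(1+r)e^{-r}$ and $\phi''(r)=re^{-r}$. Thus $\phi$ is $C^2$, and

$$r-2\le\phi(r)\le r_+,\qquad0\le\phi'\le1,\qquad0\le\phi''\le1-\phi'.$$

Define $F(u_0)=u_0$ and, recursively,

$$F(u_0,\dots,u_t)=u_0+\phi\big(F(u_1,\dots,u_t)-u_0-4\big).$$

**Lemma E.1.**

(a) $F$ is convex and $C^2$. Its gradient is a probability vector, and its Hessian has norm at most $4$ with respect to $\ell_\infty$.

(b) $u_t-6t\le F(u_0,\dots,u_t)\le\max_iu_i$.

(c) At a point where $u_l\le u_i+4$ for all $l>i$, the functions $F(u_0,\dots,u_t)$ and $F(u_0,\dots,u_i)$ have the same value, gradient and Hessian.

(d) $0\le F(u_0,\dots,u_t)-F(u_0,\dots,u_{t-1})\le(u_t-u_{t-1})_+$.

*Proof.* Write $G=F(u_1,\dots,u_t)$ and argue by induction. The gradient of $F$ is a convex combination of the first unit vector and $\nabla G$, with weights $1-\phi'$ and $\phi'$. Along a direction $h$ with $\|h\|_\infty\le1$,

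$$0\le F''=\phi''\,(G'-h_0)^2+\phi'\,G''\le4(1-\phi')+4\phi'=4.$$

Cauchy–Schwarz extends this bound to the bilinear form, which proves (a). The inequalities $G-6\le F\le\max\{u_0,G\}$ prove (b).

For (c) and (d), use the identity

$$F(u_0,\dots,u_t)=F\big(u_0,\dots,u_{i-1},F(u_i,\dots,u_t)\big).$$

In (c), part (b) shows that the outer argument of $\phi$ in $F(u_i,\dots,u_t)$ is non-positive. There $\phi,\phi',\phi''$ all vanish. In (d), $F(u_{t-1},u_t)$ lies between $u_{t-1}$ and $\max\{u_{t-1},u_t\}$, and all partial derivatives of $F$ lie in $[0,1]$. ∎

### E.2 The Tree

Set

$$N=\Big\lfloor\frac{\sigma_L}{24k^2\sigma}\Big\rfloor,\qquad n=Nk,\qquad d=2^n,\qquad\delta=\frac1{12kn}.$$

The hypotheses give $N\ge1$, and

$$1/\delta\le\sigma_L/(2\sigma)\le2^k. \tag{15}$$

Identify the coordinates, from left to right, with the leaves of a complete binary tree of depth $n$. For a node $w$ whose leaves are $a,\dots,b$, define its *mass* by $m_w(x)=x^{(b)}-x^{(a-1)}$, where $x^{(0)}=0$. On $\mathcal K_{\rm mon}$ the masses lie in $[0,1]$, and the mass of a node is the sum of the masses of its children. Also $\|\nabla m_w\|_1\le2$.

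A *checkpoint* is a node whose depth is a multiple of $k$. For a checkpoint $v$ that is not a leaf, its *block* $B(v)$ consists of its descendants at distances $1,\dots,k$. For $w\in B(v)$ at distance $i$ from $v$, with sibling $w'$, put

$$u_w(x)=\frac{(k-i)\,m_{w'}(x)-m_w(x)}{k\delta}.$$

Thus $u_v=-m_v/(k\delta)$ at checkpoints, and we use this formula at the root as well. For all nodes, $\|\nabla u_w\|_1\le2/\delta$.

Let $F_w(x)$ be $F$ applied to the values $u(x)$ along the path from the root to $w$. For $w$ other than the root, let

$$W_w=F_w-F_{\mathrm{parent}(w)}.$$

Call $w$ *silent* at $x$ if $W_w$, its gradient and its Hessian all vanish at $x$.

Starting at a checkpoint $v$, move $k-1$ times to the child of larger mass, breaking ties to the left. Let $A_v(x)$ be the set of children of the $k$ visited nodes, including those of $v$. It contains two nodes at each distance $1,\dots,k$ from $v$.

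**Lemma E.2.** Let $x\in\mathcal K_{\rm mon}$, and let $v$ be a checkpoint that is not a leaf.

(a) If $m_v\le2\delta$, all proper descendants of $v$ are silent.

(b) All nodes of $B(v)\setminus A_v(x)$ are silent.

(c) For $w\in B(v)$, we have $0\le W_w\le m_v/\delta$, $\ \|\nabla W_w\|_1\le4/\delta$ and $\|\nabla^2W_w\|\le32/\delta^2$.

*Proof.* (a) Here $u_v\ge-2$, while $u_w\le2$ for every proper descendant $w$. By Lemma E.1(c), both $F_w$ and $F_{\mathrm{parent}(w)}$ agree with $F_v$ to second order.

(b) Such a node has a proper ancestor $p\in B(v)$, at some distance $i<k$ from $v$, with $m_p\le m_{p'}$. Every proper descendant $w$ of $p$ in $B(v)$ satisfies

$$k\delta\,u_w\le(k-i-1)m_p\le k\delta\,u_p.$$

Apply Lemma E.1(c) at $p$.

(c) We have $u_w\le(k-1)m_v/(k\delta)$ and $u_{\mathrm{parent}(w)}\ge-m_v/(k\delta)$. Lemma E.1(d) gives the first claim. By Lemma E.1(a), each $F_w$ has gradient norm at most $2/\delta$ and Hessian norm at most $16/\delta^2$. ∎

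### E.3 The Instance

Fix a leaf $\ell$. Let $v_0,\dots,v_N=\ell$ be the checkpoints on its path. A sample $z$ consists of independent coins $z_w\in\{\pm1\}$, one per node. Their mean is $\theta$ on the path to $\ell$ and $0$ elsewhere, where $\theta$ is chosen below. Define

$$\chi_j=\chi\Big(\frac{4m_{v_j}}{m_{v_{j-1}}+\delta}\Big),\qquad R_j(x;z)=\chi_j(x)\sum_{w\in B(v_{j-1})}(z_w-\mathbf Ez_w)\,W_w(x),$$

$$f(x;z)=\frac\varepsilon n\Big(F_\ell(x)+\frac1\theta\sum_{j=1}^NR_j(x;z)\Big).$$

These functions are $C^2$ near $\mathcal K_{\rm mon}$. Their mean $f=(\varepsilon/n)F_\ell$ is convex.

**Few terms are active.** Fix $x\in\mathcal K_{\rm mon}$. The term $R_j$ vanishes to second order unless

$$m_{v_{j-1}}>2\delta\quad\text{and}\quad m_{v_j}<(m_{v_{j-1}}+\delta)/2.$$

These conditions imply $m_{v_j}<\frac34m_{v_{j-1}}$. Masses do not increase along the path, so by Eq. (15) at most $1+\log_{4/3}(1/\delta)\le4k$ blocks are active. By Lemma E.2(b), each contributes at most $2k$ terms.

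**Each term is smooth.** Write $m=m_{v_{j-1}}$. Since $0\le m_{v_j}\le m$,

$$\|\nabla\chi_j\|_1\le\frac C{m+\delta},\qquad\|\nabla^2\chi_j\|\le\frac C{(m+\delta)^2}.$$

By Lemma E.2(c) and the product rule, $\chi_jW_w$ has gradient norm at most $C/\delta$ and Hessian norm at most $C/\delta^2$. Hence there is an absolute constant $C_1\ge16$ such that, for every $z$,

$$\Big\|\nabla\sum_jR_j\Big\|_1\le\frac{C_1k^2}\delta,\qquad\Big\|\nabla^2\sum_jR_j\Big\|\le\frac{C_1k^2}{\delta^2}.$$

**The assumptions hold.** Set

$$\theta=12C_1k^3\varepsilon/\sigma.$$

For $C$ large enough in the theorem, $\theta\le1/4$. Since $\varepsilon/(n\delta)=12k\varepsilon$, the noise $f(\cdot;z)-f$ has gradient norm at most $\sigma$ and Hessian norm at most $\sigma/\delta$. The Hessian of $f$ has norm at most $16\varepsilon/(n\delta^2)\le\sigma/\delta$. By Eq. (15), $\sigma/\delta\le\sigma_L/2$. Thus Eqs. (2)–(4) hold for every sample.

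**The leaf must be found.** Say that $x$ *hits* a node $v$ if $m_v(x)>\delta/4$. At the vector that jumps from $0$ to $1$ at coordinate $\ell$, every $u_w$ on the path to $\ell$ equals $-12n$. So $\min F_\ell\le-12n$. If $x$ does not hit $\ell$, Lemma E.1(b) gives $F_\ell(x)\ge-1-6n\ge-7n$. Therefore,

$$x\text{ does not hit }\ell\quad\Longrightarrow\quad f(x)-\min_{\mathcal K}f\ge5\varepsilon. \tag{16}$$

### E.4 Each Block Takes Many Calls

Draw $\ell$ uniformly, and put $q=\lfloor1/(16\theta^2)\rfloor\ge1$. Consider an algorithm that makes $T\le Nq/4$ calls. Treat its output as query $T+1$, and repeat that query forever.

Let $t_0=1$, and let $t_j$ be the first time a query hits $v_j$. Then $t_0\le t_1\le\dots\le t_N$. Call block $j$ *fast* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+q$.

**Lemma E.3.** Each block is fast with probability at most $1/2$.

*Proof.* Write $v=v_{j-1}$, and suppose that $x$ does not hit $v_j$. Then $\chi_j=1$ and $\nabla\chi_j=0$. By Lemma E.2(a), all nodes below $v_j$ are silent.

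Expand $F_\ell$ as $F_v$ plus the terms $W_w$ on the rest of the path. Inside $B(v)$, these terms cancel the means subtracted in $R_j/\theta$. The oracle therefore returns the value and gradient of

$$\frac\varepsilon n\Big(F_v+\frac1\theta\sum_{i<j}R_i+\frac1\theta\sum_{w\in B(v)}z_wW_w\Big). \tag{17}$$

The checkpoint $v_j$ does not appear in this expression. It affects the answer only through the law of the coins.

Condition on $v$, on the algorithm's internal randomness, and on the coins of all samples in blocks $1,\dots,j-1$. The checkpoint $v_j$ is still uniform among its $2^k$ candidates. The time $t_{j-1}$ and the history before it are now fixed. For $j>1$, this follows from Eq. (17) for block $j-1$. Assume that $t_{j-1}<\infty$.

From time $t_{j-1}$, simulate $q$ calls, answering them all by Eq. (17). The simulated and true queries agree up to and including the first query that hits $v_j$. By Lemma E.2(b), each answer requires reading only the coins in $A_v(x)$ of one sample.

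Let $P_p$ be the law of the coins read when $v_j=p$. Let $P_0$ be their law when all coins in $B(v)$ are fair. We average over a uniform candidate $p$.

The candidates have total mass at most $1$, so a query hits at most $4/\delta$ of them. Also $16q\le\sigma^2/\varepsilon^2$, so Eq. (15) gives $16q/\delta\le\sigma\sigma_L/\varepsilon^2\le2^k$. Therefore

$$\mathbf E_p\,P_0(\text{one of the }q\text{ queries hits }p)\le\frac{4q}{\delta2^k}\le\frac14.$$

A node at distance $i$ from $v$ lies on the path to $p$ with probability $2^{-i}$. Under $P_0$ the queries do not depend on $p$. Each query thus reads, on average, at most $\sum_{i\ge1}2\cdot2^{-i}=2$ coins on that path.

A newly read coin on the path contributes $-\frac12\ln(1-\theta^2)\le\theta^2$ to the relative entropy. Other coins, and coins read before, contribute nothing. The chain rule gives

$$\mathbf E_p\,\mathrm{KL}(P_0\,\|\,P_p)\le2q\theta^2\le\frac18.$$

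By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_p$ is at most $1/4$. The block is therefore fast with probability at most $1/4+1/4$. ∎

**Combining the guarantees.** Suppose that the output hits $\ell$. Then $t_N-t_0\le T\le Nq/4$, so at least $3N/4$ blocks are fast. By Lemma E.3 and Markov's inequality, this has probability at most $2/3$.

By Eq. (16), the expected excess loss is at least $5\varepsilon/3$. This holds on average over $\ell$, and hence for some $\ell$. Accuracy $\varepsilon$ thus requires

$$T>\frac{Nq}4\ge\frac14\cdot\frac{\sigma_L}{48k^2\sigma}\cdot\frac1{32\theta^2}\ge\frac{\sigma\sigma_L}{Ck^8\varepsilon^2}.\qquad\blacksquare$$
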